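\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\Hist}{\mathcal{H}}

\title{Distributional Offline Policy Evaluation Guarantees\\ from a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Wu, Uehara and Sun (2023) on Fitted Likelihood Estimation (FLE): if the offline data cover the test policy, then small supervised learning errors yield an accurate estimate of the return distribution. We construct a sample from the estimator alongside a true trajectory, so that it differs from the realized return by a sum of temporal differences. A union bound on this sum gives the finite-horizon theorem in total variation distance. Minkowski's inequality gives the discounted theorem in $p$-Wasserstein distance, for every $p\ge1$ and every reward dimension. The proof uses no contraction property, fixed point or duality. It also gives a smaller initialization term than the original, and the resulting discounted bound is attained with equality.
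\end{abstract}

\section{Introduction}

The mean return of a policy says little about how often the policy fails badly, or about how several objectives vary together. Such questions concern the law of the return. Distributional offline policy evaluation (OPE) asks for this law when the only data are transitions collected by some other policy.

\citet{wu2023} proposed Fitted Likelihood Estimation (FLE) for this problem. Their main result reduces it to supervised learning: under a coverage condition, the final estimate is accurate whenever each iterate is close to its Bellman target on the data distribution. The result has a finite-horizon form in total variation distance (their Theorem 4.2) and a discounted form in Wasserstein distance (their Theorem 4.11, refined in Theorem D.2).

Their discounted proof has six steps. It (1) builds an averaged Wasserstein metric on conditional distributions, (2) proves a one-step inequality by Kantorovich duality, (3) turns it into a contraction using the flow equation of the occupancy measure, (4) unrolls a recursion around the Bellman fixed point, (5) changes measure to the initial distribution, and (6) uses duality again to pass to mixtures. The finite-horizon theorem has a separate recursive proof. The later treatments of the discounted theorem that we know keep the contraction argument.

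In this work, we derive both theorems from one elementary identity. For any vectors $r_h$ and $y_h$,
\begin{equation}\label{eq:id}
y_1=\sum_{h=1}^K\gamma^{h-1}(r_h+e_h)+\gamma^Ky_{K+1},
\qquad\text{where } e_h:=y_h-r_h-\gamma y_{h+1}.
\end{equation}
We take the $r_h$ to be the rewards of a true trajectory. We then draw the $y_h$ from the iterates, backward in time, coupling each $y_h$ optimally with $r_h+\gamma y_{h+1}$. As a result, $y_1$ is a sample from the estimator, and the size of $e_h$ is exactly one Bellman residual. Each theorem then follows in a few lines.

The argument needs no metric on conditional distributions and never mentions the true conditional return distributions. It does not even use the triangle inequality for the Wasserstein distance. Its only input from optimal transport is that couplings can be chosen measurably, and Appendix~\ref{app:coupling} proves a sufficient version of this directly. The proof of both theorems consists of Section~\ref{sec:coupling} and Appendices~\ref{app:lemma}--\ref{app:inf}. For completeness, we also derive the sample complexity bounds for FLE.

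\subsection{Related Works}

\textbf{Distributional RL.}
\citet{bellemare2017} proved contraction in the supremum Wasserstein metric. The textbook proof is a one-step coupling of two estimates at a shared next state \citep{bellemare2023}. In contrast, we couple one estimate with its own Bellman target, and do so at every step of a trajectory. \citet{chen2024} give a finite-horizon performance difference lemma for distribution functions (their Lemma F.2), proved by triangle inequalities. \citet{xu2026} couple return samples at consecutive states through shared noise in order to train flow models.

\textbf{Offline policy evaluation.}
The closest work is \citet{wu2023}, to whom the algorithm, the assumptions and the theorems are due. \citet{hong2025} give the most streamlined account of the argument that we know. They extend the averaged contraction to metrics with suitable scaling, translation and convexity properties, and then unroll it. \citet{kuang2026} base their error decomposition on the contraction of \citet{wu2023}. \citet{hong2024} bound the error by an averaged Bellman residual, using convexity and a relaxed triangle inequality, but assume a bounded ratio between the transition and data densities.

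\textbf{Telescoping and gluing.}
Both of our ingredients are classical. In expectation, \eqref{eq:id} is the telescoping identity behind the performance difference lemma and Bellman error decompositions \citep{kakade2002,jiang2017,xie2020}. Joining couplings along a common marginal is the gluing construction \citep[Chapter 1]{villani2009}, and summing one-step transport errors is standard for perturbed Markov chains \citep{rudolf2018}. Our contribution is to glue along the true trajectory, so that the telescoping identity applies sample by sample and replaces the contraction argument.

\section{Preliminaries}

\textbf{Notations.}
We write $s=(x,a)$ for a state-action pair and $[N]=\{1,\dots,N\}$. A \emph{conditional distribution} $f$ is a Markov kernel from state-action pairs to a bounded subset of $\R^d$. The norm $\|\cdot\|$ is Euclidean, and $\|e\|_{L^p}=(\E\|e\|^p)^{1/p}$ for a random vector $e$. The total variation and $p$-Wasserstein distances are
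\[
d_{tv}(P,Q)=\sup_A|P(A)-Q(A)|,\qquad d_{w,p}(P,Q)=\inf\|u-y\|_{L^p},
\]
where the infimum is over couplings of $u\sim P$ and $y\sim Q$. Every such coupling satisfies $d_{tv}(P,Q)\le\Pr(u\ne y)$.

\subsection{Finite-Horizon MDPs}

Fix a Markov decision process (MDP) with initial distribution $\mu$ and rewards in $[0,1]^d$, and fix a test policy $\pi$. A \emph{step} from $s$ draws a reward $r$, a next state $x'$ and an action $a'\sim\pi(x')$, and returns $(r,s')$ with $s'=(x',a')$. Repeated steps from $x_1\sim\mu$, $a_1\sim\pi(x_1)$ produce the trajectory $s_1,r_1,s_2,r_2,\dots$. Let $d_h^\pi$ be the law of $s_h$. The distributional Bellman operator is
\begin{equation}\label{eq:T}
[\T f](s)=\text{law of } r+\gamma y,
\quad\text{where $(r,s')$ is a step from $s$, and } y\sim f(s') \text{ given } (r,s').
\end{equation}
With a finite horizon $H$ we set $\gamma=1$. The target $Z^\pi$ is the law of $z=\sum_{h=1}^Hr_h$.

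\subsection{Discounted Infinite-Horizon MDPs}

Here $\gamma\in(0,1)$, and $Z^\pi$ is the law of $z=\sum_{h\ge1}\gamma^{h-1}r_h$. Returns lie in the cube $B=[0,(1-\gamma)^{-1}]^d$, whose diameter is $\sqrt d/(1-\gamma)$. The occupancy measure $d^\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}d_h^\pi$ dominates each of its terms:\footnote{Section 2.2 of \citet{wu2023} prints the prefactor as $(1-\gamma)^{-1}$, while their proofs use $1-\gamma$. Inequality \eqref{eq:occ} is all we need, and it holds under either reading.}
\begin{equation}\label{eq:occ}
(1-\gamma)\gamma^{h-1}d_h^\pi\le d^\pi.
\end{equation}

\subsection{Offline Policy Evaluation Setup}

The data are $n$ i.i.d.\ transitions $(s,r,x')$ with $s\sim\rho$, divided evenly among the rounds of FLE. Given the previous iterate $f'$, a round labels each of its transitions with $r+\gamma y$, where $a'\sim\pi(x')$ and $y\sim f'(x',a')$. It then fits the law of the label given $s$ by maximum likelihood estimation (MLE) over a class of conditional distributions.

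With a finite horizon, the classes $\F_1,\dots,\F_H$ are supported on $[0,H]^d$. The class $\F_{H+1}$ contains only $\hat f_{H+1}$, the point mass at zero. FLE computes $\hat f_H,\dots,\hat f_1$ and outputs $\hat f=\E_{s\sim d_1^\pi}\hat f_1(s)$. With discounting, there is one class $\F$, supported on $B$. FLE starts from $\hat f_0\in\F$, computes $\hat f_1,\dots,\hat f_T$ and outputs $\hat f=\E_{s\sim d_1^\pi}\hat f_T(s)$.

\section{Backward Coupling}\label{sec:coupling}

This section gives the construction used in both settings. Let $f_1,\dots,f_{K+1}$ be conditional distributions. For each $h\in[K]$, let $c_h(s)$ be a coupling of $[\T f_{h+1}](s)$ and $f_h(s)$ that is measurable in $s$. Make the following draws, each with fresh randomness.
\begin{enumerate}
\item Draw the whole trajectory $s_1,r_1,s_2,r_2,\dots$ of $\pi$.
\item Draw $y_{K+1}\sim f_{K+1}(s_{K+1})$.
\item For $h=K,\dots,1$, set $u_h=r_h+\gamma y_{h+1}$. Draw $y_h$ from the law of the second coordinate of $c_h(s_h)$, given that the first coordinate equals $u_h$.
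\end{enumerate}
Formally, step 3 uses the regular conditional law of $y$ given $(s,u)$ when $s\sim d_h^\pi$ and $(u,y)\sim c_h(s)$. This law exists because $y$ takes values in $\R^d$.

\begin{lemma}\label{lem:main}
For every $h\in[K]$, the conditional law of $(u_h,y_h)$ given $s_h$ is $c_h(s_h)$. In particular, $y_1$ has law $\E_{s\sim d_1^\pi}f_1(s)$.
\end{lemma}

The lemma lets us prescribe the laws of all the temporal differences $e_h=y_h-u_h$ in \eqref{eq:id} at once, without changing the trajectory. The $e_h$ depend on one another and on the future of the trajectory. This does no harm, since neither the union bound nor Minkowski's inequality requires independence.

\section{Theoretical Analysis}\label{sec:analysis}

We treat the finite horizon first and the discounted setting second. The two theorems apply to any iterates in the function classes, however they were computed.\footnote{\citet{wu2023} leave membership in the classes implicit in their statements, and use it when they apply coverage to the iterates. We need the coverage inequality only for consecutive iterates.} The proofs are in Appendix~\ref{app:proofs}.

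\subsection{Finite Horizon}

\begin{assumption}[Coverage]\label{asm:cover}
For all $h\in[H]$, $f\in\F_h$ and $f'\in\F_{h+1}$,
\[
\E_{s\sim d_h^\pi}\,d_{tv}^2\big(f(s),[\T f'](s)\big)\le C\,\E_{s\sim\rho}\,d_{tv}^2\big(f(s),[\T f'](s)\big).
\]
\end{assumption}

\begin{theorem}[Theorem 4.2 of \citealp{wu2023}]\label{thm:fin}
Let Assumption~\ref{asm:cover} hold. Suppose that $\hat f_h\in\F_h$ and
\[
\Big(\E_{s\sim\rho}\,d_{tv}^2\big(\hat f_h(s),[\T\hat f_{h+1}](s)\big)\Big)^{1/2}\le\zeta_h
\qquad\text{for all } h\in[H].
\]
Then $d_{tv}(\hat f,Z^\pi)\le\sqrt C\sum_{h=1}^H\zeta_h$.
\end{theorem}

The reason is that $y_1$ equals the realized return unless some $e_h$ is nonzero.

To bound $\zeta_h$ for FLE we need a second assumption, equivalent to Assumption 4.3 of \citet{wu2023}.

\begin{assumption}[Bellman completeness]\label{asm:comp}
For all $h\in[H]$ and $f'\in\F_{h+1}$, some member of $\F_h$ equals $\T f'$ at $\rho$-almost every $s$.
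\end{assumption}

We measure the size of a class $\mathcal G$ of conditional densities on a cube of volume $V$ by
\[
\Lambda(\mathcal G,\delta)=
\begin{cases}
2\log(|\mathcal G|/\delta),&\mathcal G\text{ finite},\\
2\log\big(N_{[]}((nV)^{-1},\mathcal G,\|\cdot\|_\infty)/\delta\big)+3,&\text{otherwise}.
\end{cases}
\]
In the second case, densities are with respect to Lebesgue measure. The bracketing number $N_{[]}(\epsilon,\mathcal G,\|\cdot\|_\infty)$ is the least number of pairs of measurable functions $l\le v$ with $\|v-l\|_\infty\le\epsilon$ such that each member of $\mathcal G$ lies between the functions of some pair.

\begin{corollary}\label{cor:fin}
Under Assumptions~\ref{asm:cover} and~\ref{asm:comp}, with probability at least $1-\delta$, FLE satisfies
\[
d_{tv}(\hat f,Z^\pi)\le\sqrt C\sum_{h=1}^H\sqrt{\frac Hn\,\Lambda(\F_h,\delta/H)}.
\]
\end{corollary}

In place of $\Lambda$, Corollary 4.7 of \citet{wu2023} has $4$ times the same logarithm for finite classes and $10$ times it for infinite ones. Our constant is smaller in the first case. It is no larger in the second once the logarithm is at least $3/8$; their derivation takes it to be at least $1$.

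\subsection{Infinite Horizon}

Fix $p\ge1$.

\begin{assumption}[Coverage]\label{asm:cover-inf}
For all $f,f'\in\F$,
\[
\E_{s\sim d^\pi}\,d_{w,p}^{2p}\big(f(s),[\T f'](s)\big)\le C\,\E_{s\sim\rho}\,d_{w,p}^{2p}\big(f(s),[\T f'](s)\big).
\]
\end{assumption}

\begin{theorem}\label{thm:inf}
Let Assumption~\ref{asm:cover-inf} hold. Suppose that $\hat f_0,\dots,\hat f_T\in\F$ and
\[
\Big(\E_{s\sim\rho}\,d_{w,p}^{2p}\big(\hat f_t(s),[\T\hat f_{t-1}](s)\big)\Big)^{\frac1{2p}}\le\zeta_t
\qquad\text{for all } t\in[T].
\]
Then
\begin{equation}\label{eq:refined}
d_{w,p}(\hat f,Z^\pi)\le\Big(\frac C{1-\gamma}\Big)^{\frac1{2p}}\sum_{t=1}^T\gamma^{(T-t)(1-\frac1{2p})}\zeta_t+\frac{\sqrt d\,\gamma^T}{1-\gamma}.
\end{equation}
In particular, if $\zeta_t\le\zeta$ for all $t$, then
\begin{equation}\label{eq:simple}
d_{w,p}(\hat f,Z^\pi)\le\frac{2C^{\frac1{2p}}}{(1-\gamma)^{3/2}}\,\zeta+\frac{\sqrt d\,\gamma^T}{1-\gamma}.
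\end{equation}
\end{theorem}

Bounds \eqref{eq:refined} and \eqref{eq:simple} imply Theorems D.2 and 4.11 of \citet{wu2023}, respectively. The first terms are identical to theirs. Their second terms are the larger quantities
\[
\frac{\sqrt d\,\gamma^{T(1-\frac1{2p})}}{(1-\gamma)^{1+\frac1{2p}}}
\qquad\text{and}\qquad
\frac{\sqrt d\,\gamma^{T/2}}{(1-\gamma)^{3/2}}.
\]
The gain arises because the initialization error is bounded on every sample path, so it needs no change of measure.

\begin{remark}[Tightness]
Equality can hold in \eqref{eq:refined} for all $\gamma,p,d,T$. Take the deterministic chain $1\to2\to\cdots$ started at $1$, with one action, zero rewards, $\rho=d^\pi$ and $C=1$. Choose any $\theta_1,\dots,\theta_T\in[0,1]$. Let $\hat f_t(x)$ be the point mass at $w_t(x)(1,\dots,1)\in B$, where
\[
w_0\equiv(1-\gamma)^{-1},\qquad w_t(x)=\gamma w_{t-1}(x+1)+\theta_t\mathbf 1\{x=T+1-t\}.
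\]
The hypothesis holds with $\zeta_t=\sqrt d\,\theta_t\big((1-\gamma)\gamma^{T-t}\big)^{1/(2p)}$. Both sides of \eqref{eq:refined} then equal $\sqrt d\,\big(\sum_t\gamma^{T-t}\theta_t+\gamma^T/(1-\gamma)\big)$.
\end{remark}

\begin{assumption}[Bellman completeness]\label{asm:comp-inf}
For all $f'\in\F$, some member of $\F$ equals $\T f'$ at $\rho$-almost every $s$.
\end{assumption}

\begin{corollary}\label{cor:inf}
Under Assumptions~\ref{asm:cover-inf} and~\ref{asm:comp-inf}, with probability at least $1-\delta$, FLE satisfies
\[
d_{w,p}(\hat f,Z^\pi)\le\frac{2\sqrt d}{(1-\gamma)^{5/2}}\Big(\frac{CT}n\,\Lambda(\F,\delta/T)\Big)^{\frac1{2p}}+\frac{\sqrt d\,\gamma^T}{1-\gamma}.
\]
\end{corollary}

Let $\iota$ be the logarithm appearing in $\Lambda(\F,\delta)$. The second term is at most the first once $\gamma^T\le2(C\iota/n)^{1/(2p)}/(1-\gamma)$. The value of $T$ in Corollary 4.14 of \citet{wu2023}, rounded up, meets this condition. We therefore recover their rate $\widetilde O\big(\sqrt d\,(1-\gamma)^{-5/2}(C\iota/n)^{1/(2p)}\big)$, where, as in their statement, $\widetilde O$ absorbs the dependence on $T$.

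\section{Discussion and Future Work}

We obtained both guarantees for FLE from one coupling of the estimator with the true return. Most of the saving is in the discounted setting. The original finite-horizon proof was already short, and the gain there is that it no longer needs an argument of its own. The averaged contraction of \citet{wu2023} remains of independent interest, but these guarantees do not depend on it.

Our construction relies on a fixed test policy, because all iterates share one trajectory. Whether it has a useful analogue for policy optimization is a question for future work.

\appendix

\section{Supporting Lemmas}

\subsection{Maximum Likelihood Estimation}

The next lemma is used only for the two corollaries. Its proof is the classical square-root likelihood argument \citep{wong1995,zhang2006}, with Le Cam's inequality \citep[Lemma 2.3]{tsybakov2009} applied directly to the upper end of a bracket.

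\begin{lemma}\label{lem:mle}
Let $\mathcal G$ be a class of conditional densities with respect to a common measure. Suppose there are $N$ measurable functions such that, for each $f\in\mathcal G$, one of them, $v$, satisfies $v\ge f$ and $\int(v-f)(\cdot\mid s)\le\eta$ for all $s$. Let $\hat g$ be an MLE over $\mathcal G$ from $m$ i.i.d.\ pairs $(s_i,z_i)$ with $s_i\sim\rho$ and $z_i\sim g(s_i)$, where $g\in\mathcal G$. Then, with probability at least $1-\delta$,
\[
\E_{s\sim\rho}\,d_{tv}^2\big(\hat g(s),g(s)\big)\le\frac2m\log\frac N\delta+2\eta+\eta^2.
\]
\end{lemma}

\begin{proof}
For each $v$, put $A_v=\E_{s\sim\rho}\int\sqrt{vg}$ and $L_v=\prod_i\sqrt{v(z_i\mid s_i)/g(z_i\mid s_i)}$. Then $\E L_v=A_v^m$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $L_v\le(N/\delta)A_v^m$ for all $v$. Take the $v$ associated with $\hat g$. Since $v\ge\hat g$ and $\hat g$ maximizes the likelihood, $L_v\ge1$. Hence
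\[
A_v^2\ge(\delta/N)^{2/m}\ge1-\frac2m\log\frac N\delta.
\]
Now let $\tau(s)=d_{tv}(\hat g(s),g(s))$, so that $\int\min(\hat g,g)=1-\tau$ and $\int\max(\hat g,g)=1+\tau$. Replacing $\hat g$ by $v$ raises each integral by at most $\eta$. By Cauchy--Schwarz,
\[
\Big(\int\sqrt{vg}\Big)^2\le\int\min(v,g)\int\max(v,g)\le(1+\eta)^2-\tau^2.
\]
Jensen's inequality gives $A_v^2\le(1+\eta)^2-\E_\rho\tau^2$. Comparing the two bounds on $A_v^2$ proves the claim.
\end{proof}

\subsection{Total Variation Distance and Wasserstein Distance}\label{app:coupling}

We record the standard fact that optimal couplings can be chosen measurably. For countable state-action spaces, measurability is automatic.

\begin{lemma}\label{lem:select}
Let $g$ and $f$ be conditional distributions. For each of the following two properties, there is a coupling $c(s)$ of $g(s)$ and $f(s)$, measurable in $s$, such that $(u,y)\sim c(s)$ has that property for all $s$:
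\[
\text{\rm(a)}\ \ \Pr(u\ne y)=d_{tv}\big(g(s),f(s)\big);
\qquad
\text{\rm(b)}\ \ \|u-y\|_{L^p}=d_{w,p}\big(g(s),f(s)\big).
\]
\end{lemma}

\begin{proof}
(a) This is the maximal coupling. The common part $m(s)=g(s)\wedge f(s)$ has mass $1-\tau$, where $\tau=d_{tv}(g(s),f(s))$. Place it on the diagonal and, if $\tau>0$, add $(g(s)-m(s))\otimes(f(s)-m(s))/\tau$. The result is measurable in $s$, because $g(s)$ and $f(s)$ have jointly measurable densities with respect to $g(s)+f(s)$, given by limits of mass ratios over dyadic cubes.

(b) For a continuous nonnegative cost on Polish spaces, and marginals that depend measurably on a parameter, an optimal coupling can be chosen measurably in the parameter \citep[Corollary 5.22]{villani2009}. Apply this to the cost $\|u-y\|^p$.
\end{proof}

\begin{remark}[Avoiding the citation]
We need (b) only up to an arbitrary additive $\epsilon>0$, and that version is elementary. Partition the bounded range into finitely many Borel cells $B_i$ of diameter at most $\epsilon/4$, and pick points $\xi_i\in B_i$. Minimize $\sum_{i,j}q_{ij}\|\xi_i-\xi_j\|^p$ over matrices $q\ge0$ with row sums $g(B_i\mid s)$ and column sums $f(B_j\mid s)$. This linear program has finitely many bases, and each basic solution is linear in those sums. So the first feasible basic solution of least cost is optimal and measurable in $s$.

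Draw $(i,j)$ from this solution. Then draw $u$ from $g(s)$ conditioned on $B_i$, and $y$ from $f(s)$ conditioned on $B_j$. Under any coupling, rounding to the points $\xi_i$ changes $\|u-y\|$ by at most $\epsilon/2$. Hence this coupling has $\|u-y\|_{L^p}\le d_{w,p}(g(s),f(s))+\epsilon$. Using it in Appendix~\ref{app:inf} adds at most $\epsilon$ to each $\|e_h\|_{L^p}$, and letting $\epsilon\to0$ gives the same theorem.
\end{remark}

\section{Missing Proofs in Sections~\ref{sec:coupling} and~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
Let $\Hist_h=(s_1,r_1,\dots,r_{h-1},s_h)$. We show by backward induction that $y_h\sim f_h(s_h)$ given $\Hist_h$. For $h=K+1$ this is step 2. Suppose it holds for $h+1$. Given $\Hist_h$, the pair $(r_h,s_{h+1})$ is a step from $s_h$. Given this pair as well, $y_{h+1}\sim f_{h+1}(s_{h+1})$. So by \eqref{eq:T}, $u_h$ has law $[\T f_{h+1}](s_h)$ given $\Hist_h$, which is the first marginal of $c_h(s_h)$. Step 3 therefore makes $(u_h,y_h)\sim c_h(s_h)$ given $\Hist_h$, and hence also given $s_h$. The second marginal is $f_h(s_h)$, which completes the induction.
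\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}\label{app:fin}

\begin{proof}
Apply Lemma~\ref{lem:main} with $K=H$, $f_h=\hat f_h$ and the couplings of Lemma~\ref{lem:select}(a). Then $y_1\sim\hat f$ and $y_{H+1}=0$, so \eqref{eq:id} reads $y_1-z=\sum_he_h$ with $z\sim Z^\pi$. Write $b_h(s)=d_{tv}(\hat f_h(s),[\T\hat f_{h+1}](s))$. The union bound, Jensen's inequality and Assumption~\ref{asm:cover} give
\[
d_{tv}(\hat f,Z^\pi)\le\Pr(y_1\ne z)\le\sum_{h=1}^H\Pr(e_h\ne0)=\sum_{h=1}^H\E_{d_h^\pi}b_h\le\sqrt C\sum_{h=1}^H\zeta_h.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\begin{proof}
Apply Lemma~\ref{lem:main} with $K=T$, $f_h=\hat f_{T+1-h}$ and the couplings of Lemma~\ref{lem:select}(b). Then $y_1\sim\hat f$, $z\sim Z^\pi$, and \eqref{eq:id} reads
\[
y_1-z=\sum_{h=1}^T\gamma^{h-1}e_h+\gamma^T\Big(y_{T+1}-\sum_{k\ge1}\gamma^{k-1}r_{T+k}\Big).
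\]
The last bracket is a difference of two points of $B$, so its norm is at most $\sqrt d/(1-\gamma)$. Write $b_t(s)=d_{w,p}(\hat f_t(s),[\T\hat f_{t-1}](s))$. For $t=T+1-h$, Jensen's inequality, \eqref{eq:occ} and Assumption~\ref{asm:cover-inf} give
\[
\|e_h\|_{L^p}^{2p}=\big(\E_{d_h^\pi}b_t^p\big)^2\le\E_{d_h^\pi}b_t^{2p}\le\frac{\E_{d^\pi}b_t^{2p}}{(1-\gamma)\gamma^{h-1}}\le\frac{C\zeta_t^{2p}}{(1-\gamma)\gamma^{T-t}}.
\]
Since $d_{w,p}(\hat f,Z^\pi)\le\|y_1-z\|_{L^p}$, Minkowski's inequality yields \eqref{eq:refined}. For \eqref{eq:simple}, use $1/(2p)\le1/2$ and $\sum_{k\ge0}\gamma^{k/2}\le2/(1-\gamma)$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:fin} and~\ref{cor:inf}}

\begin{proof}
Let $K\in\{H,T\}$ be the number of rounds. Consider a round with class $\mathcal G$, previous iterate $f'$ and output $\hat g$, and condition on the earlier rounds. Its $m=n/K$ labeled examples are i.i.d., with $s\sim\rho$ and label drawn from $[\T f'](s)$. By completeness, $\T f'$ agrees $\rho$-almost everywhere with some $g\in\mathcal G$.

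Apply Lemma~\ref{lem:mle} with failure probability $\delta/K$. For finite $\mathcal G$, use its own members and $\eta=0$. Otherwise use the upper ends of the brackets and $\eta=1/n$, so that $2\eta+\eta^2\le3/m$. By a union bound, with probability at least $1-\delta$ every round satisfies
\[
\E_{s\sim\rho}\,d_{tv}^2\big(\hat g(s),[\T f'](s)\big)\le\frac Kn\,\Lambda(\mathcal G,\delta/K).
\]
Theorem~\ref{thm:fin} now gives Corollary~\ref{cor:fin}. For distributions on $B$, the maximal coupling shows that $d_{w,p}^p\le(\sqrt d/(1-\gamma))^p\,d_{tv}$. Hence \eqref{eq:simple} applies with
\[
\zeta=\frac{\sqrt d}{1-\gamma}\Big(\frac Tn\,\Lambda(\F,\delta/T)\Big)^{\frac1{2p}},
\]
which gives Corollary~\ref{cor:inf}.
\end{proof}

\end{document}
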